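\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\df}{\stackrel{\mbox{\scriptsize def}}{=}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\bf Markov order estimation for transient chains}
\end{center}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{quotation}\noindent
{\em Abstract.} The Markov order estimators of Peres and Shields and of
Morvai and Weiss are consistent for stationary ergodic chains. We give an
estimator, for countable alphabets, that is consistent for all of these
and also for a large class of transient chains, along whose paths each
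letter may occur only finitely often. It compares the frequencies of
patterns that differ by an exchange of loops. For the class of chains
whose memory, discounted by the cost of a short return, has strength at
least $\eps_t$ at time $t$, a consistent order estimator exists if and
only if $\sum\eps_t^4=\infty$. A second estimator is consistent for every
irreducible recurrent chain. No single estimator can do the work of both.
\end{quotation}

\section{Introduction}
Let $A$ be a countably infinite alphabet; finite alphabets are regarded as
subsets of $A$. We write $x_m^n$ for the word $x_m\cdots x_n$. A process
$X=\{X_t\}_{t\ge1}$ with values in $A$ has {\em order $0$} if it is
i.i.d. For $M\ge1$ put $U_t=X_t^{t+M-1}$, and call $u\in A^M$ a
{\em state} if $\PP(U_t=u)>0$ for some $t$. Two states are {\em siblings}
if they agree after their first letter. We say that $X$ is a {\em chain of
order $M$} if there are distributions $p(\cdot|u)$ on $A$ such that
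$$
\PP(X_{t+M}=b\,|\,X_1^{t+M-1})=p(b|U_t),\qquad t\ge1,
$$
and $p(\cdot|u)\ne p(\cdot|u')$ for some siblings $u,u'$. The law of $U_1$
is arbitrary. For stationary processes this is the usual notion of order.
The terms irreducible, recurrent and transient refer to the ordinary
Markov chain $\{U_t\}$, and i.i.d.\ processes count as irreducible and
recurrent. An estimator $M_n\colon A^n\to\{0,1,\ldots\}$ is
{\em consistent} for a chain of order $M$ if $M_n(X_1^n)\to M$ a.s.

Peres and Shields \cite{PS} gave two estimators that are consistent for
stationary ergodic chains on a finite alphabet, and Morvai and Weiss
\cite{MW05} gave one for stationary ergodic chains on a countable
alphabet. All three depend on seeing the same block a positive fraction of
the time. We show that the order can be found even when no block recurs
infinitely often, so that no individual transition probability can be
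learned, and we determine how fast the memory of the chain may fade before
this becomes impossible.

The strength of the memory at a state $u=aw$, $a\in A$, is
$$
\Delta(u)\df\sup_{u',b}|p(b|u)-p(b|u')|,
$$
where $u'$ ranges over the siblings of $u$. Memory may be undetectable if
the chain cannot come back to where it has been
(Section~\ref{return-sec}), so we discount it by the cost of returning.
Let $q_L(v,v')$ be the supremum of the probabilities of the paths of
$\{U_t\}$ that lead from $v$ to $v'$ in at most $L$ steps. It is $0$ if
there is no such path or if $v$ is not a state, and the empty path has
probability $1$. Define
\begin{equation}\label{theta-def}
\theta_L(u)\df\sup_{u',b,b'}
|D(b,b')|\;q_L(u,u')\,q_L(wb,u)\,q_L(wb',u),
\end{equation}
where $D(b,b')=p(b|u)p(b'|u')-p(b'|u)p(b|u')$.

A {\em rate} is a nonincreasing sequence $\eps=\{\eps_t\}_{t\ge1}$ in
$(0,1]$. The class $\cM(\eps)$ consists of the i.i.d.\ processes and of
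the chains, of any order $M\ge1$, for which a.s.\ there is an $L$ with
\begin{equation}\label{class-def}
\liminf_{n\to\infty}\;
\frac{\sum_{t\le n}\theta_L(U_t)^2}{\sum_{t\le n}\eps_t^2}>0 .
\end{equation}
We check in Section~\ref{class-sec} that $\cM(\eps)$ contains the
following.
\begin{enumerate}
\item Every irreducible positive recurrent chain, and so every chain
covered by \cite{PS} or \cite{MW05}.
\item Every irreducible chain whose symmetry group has finitely many
orbits of states, for example a persistent random walk on $\ZZ^d$, with or
without drift.
\item Every nearest-neighbor walk of finite order on a graph, with step
probabilities bounded below, for which $\Delta\ge c\,\eps_{r+1}$ at
distance $r$ from the starting vertex. No homogeneity is required.
\end{enumerate}
The estimator is told neither the group nor the graph, and it is given no
bound on $M$ or $L$.

\bigskip

For words $z,z'$ of the same length $k>m$, write $z\sim_m z'$ if they have
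the same first $m$ letters and every block of length $m+1$ occurs equally
often in both. A chain of order $m$ gives such words the same probability,
and both of our estimators test this symmetry.

The first, the {\em pattern method}, ignores the names of the letters. The
{\em pattern} $[z]$ is the set of words obtained from $z$ by one-to-one
renamings of its letters. With $\chi$ denoting an indicator and $k$ the
length of $z$, put
$$
V_n\df\sum_{t=1}^n\eps_t^4,\qquad
W_n(z)\df\sum_{t=1}^{n-k+1}\eps_t^2\,\chi\bigl(x_t^{t+k-1}\in[z]\bigr).
$$
The test function is
$$
\phi_m(x_1^n)\df\max\{W_n(z)-W_n(z')\colon\ z\sim_m z',\
\mbox{length}(z)\le\log V_n\},
$$
where an empty maximum is $0$, and the estimator is
$$
M_n^*(x_1^n)\df\min\{m\colon\ \phi_m(x_1^n)\le V_n^{3/4}\}.
$$

\begin{theorem}\label{pattern-thm}
If $\sum\eps_t^4=\infty$, then $M_n^*$ is consistent for every chain in
$\cM(\eps)$. Moreover, $M_n^*\le M$ eventually a.s.\ for every chain of
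order $M$, and $M_n^*\to\infty$ a.s.\ for every stationary ergodic process
that has no finite order.
\end{theorem}

\begin{theorem}\label{lower-thm}
If $\sum\eps_t^4<\infty$, then no estimator is consistent for every chain
in $\cM(\eps)$. This holds even for convergence in probability, and even
among nearest-neighbor walks on $\ZZ$ of order $1$ or $2$ whose step
probabilities are at least $1/8$.
\end{theorem}

For $\eps_t\equiv1$ the weights disappear, and $M_n^*$ is a maximal
fluctuation estimator with the threshold $n^{3/4}$ used in \cite{PS}. For
walks whose memory at distance $r$ is at least of order $r^{-\alpha}$, the
theorems say that the order can be estimated exactly when $\alpha\le1/4$.
The single choice $\eps_t=t^{-1/4}$ serves for all these $\alpha$.

\bigskip

A null recurrent chain may keep all of its memory at a few rarely visited
states, and then it need not satisfy (\ref{class-def}). Our second method,
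the {\em normalized fluctuation method}, handles such chains. Identify $A$
with $\{1,2,\ldots\}$, let $\|z\|$ be the sum of the letters of $z$, and
let $N_n(z)$ count the occurrences of $z$ in $x_1^n$. With $0/0=0$, put
$$
R_n(z,z')\df\frac{N_n(z)-N_n(z')}{\|z\|^2\,(N_n(z)+N_n(z'))^{3/4}},
\qquad
\psi_m(x_1^n)\df\max_{z\sim_m z'}R_n(z,z').
$$

\begin{theorem}\label{rec-thm}
For each fixed $s>0$, the estimator
$M_n^\#(x_1^n)\df\min\{m\colon\ \psi_m(x_1^n)\le s\}$ is consistent for
every irreducible recurrent chain.
\end{theorem}

Section~\ref{pattern-sec} proves Theorems~\ref{pattern-thm} and
\ref{lower-thm}, and Section~\ref{rec-sec} proves Theorem~\ref{rec-thm}.
Section~\ref{ext-sec} shows that the two estimators cannot be merged into
one, and describes the earlier work on which we draw. Here are the
arguments in outline.

\bigskip

{\em Sketch of proof of Theorem~\ref{pattern-thm}:} If $z\sim_M z'$, then
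$W_n(z)-W_n(z')$ is a sum of a few martingales, of size about
$V_n^{1/2}$, however the chain moves. This rules out overestimation. For
$m<M$, a state $u$ with $\theta_L(u)>0$ carries two loops $\gamma,\gamma'$
of different probabilities such that $u\gamma\sim_m u\gamma'$. The sign of
the difference depends on $u$, so the differences may cancel when states
are pooled. If we follow two loops in succession, however, the count of
$\gamma\gamma$ and $\gamma'\gamma'$ minus that of $\gamma\gamma'$ and
$\gamma'\gamma$ has a square as its conditional mean. The squares add up,
and $\phi_m$ grows like $V_n$.

\bigskip

{\em Sketch of proof of Theorem~\ref{lower-thm}:} Perturb a biased walk at
each site $i$ by a second-order term of size $\eps_{|i|}$ and random sign.
A site is visited too few times to reveal its sign, so after averaging
over the signs the perturbation has size $\eps_{|i|}^2$. The divergence
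from the unperturbed walk is then of order $\sum\eps_i^4$.

\bigskip

{\em Sketch of proof of Theorem~\ref{rec-thm}:} Because of the factor
$\|z\|^2$, only finitely many pairs $z\sim_M z'$ ever cross the level $s$,
and recurrence brings each of them back below it. For $m<M$ one pair of
loops makes $\psi_m$ tend to infinity.

\section{The pattern method.}\label{pattern-sec}
Let $\cF_t$ be the $\sigma$-field generated by $X_1^t$, with $\cF_0$
trivial. For a state $u$ and a word $\gamma$, let $p(\gamma|u)$ be the
probability that the letters following $u$ spell $\gamma$. If
$z\sim_m z'$, then the following hold.
\begin{enumerate}
\item[(i)] $z\sim_{m-1}z'$ when $m\ge1$, because the $m$-blocks of a word
are its first $m$-block and the suffixes of its $(m+1)$-blocks. Hence $z$
and $z'$ have the same letter counts, and $\phi_m$ and $\psi_m$ are
nonincreasing in $m$.
\item[(ii)] $yz\sim_m yz'$ for every word $y$.
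\item[(iii)] As $\pi$ runs over the injections of the common letter set of
$z$ and $z'$ into $A$, the renamed words $\pi(z)$ and $\pi(z')$ run once
through $[z]$ and $[z']$, and $\pi(z)\sim_m\pi(z')$.
\end{enumerate}
For words $z,z'$ of length $k$ put
$$
\xi_t(z,z')\df\chi(X_t^{t+k-1}\in[z])-\chi(X_t^{t+k-1}\in[z']),
$$
so that
\begin{equation}\label{W-sum}
W_n(z)-W_n(z')=\sum_{t\le n-k+1}\eps_t^2\,\xi_t(z,z').
\end{equation}

\begin{lemma}\label{sym-lem}
Let $X$ be any chain of order $M$, and let $z\sim_M z'$ have length $k$.
Then for all $t\ge1$,
$$
\PP(X_t^{t+k-1}=z\,|\,\cF_{t-1})=\PP(X_t^{t+k-1}=z'\,|\,\cF_{t-1}),
$$
and $E(\xi_t(z,z')|\cF_{t-1})=0$.
\end{lemma}
{\em Proof.} Set $p(\cdot|u)=0$ if $u$ is not a state. The left side is
$$
\PP(X_t^{t+M-1}=z_1^M\,|\,\cF_{t-1})\prod_{i=M+1}^k p(z_i|z_{i-M}^{i-1}),
$$
which depends only on $z_1^M$ and the $(M+1)$-block counts of $z$. The
second claim follows by summing over $\pi$ in (iii). \qed

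We use the Hoeffding--Azuma inequality \cite{Hoeffding,Azuma} in its
maximal form: if $d_i$ are martingale differences with $|d_i|\le c_i$,
then the probability that some partial sum exceeds $y>0$ is at most
$\exp(-y^2/(2\sum c_i^2))$.

\begin{lemma}\label{over-lem}
If $V_n\to\infty$ and $X$ is any chain of order $M$, then
$\phi_M(X_1^n)\le V_n^{3/4}$, eventually a.s.
\end{lemma}
{\em Proof.} Fix an integer $j\ge2$, put $K=\log(j+1)$, and consider the
finitely many $n$ with $j\le V_n<j+1$. For these $n$, the function
$\phi_M$ involves only lengths $k\le K$, and there are at most $k^{2k}$
pairs of patterns of length $k$. Given such a pair, split (\ref{W-sum})
according to the residue of $t$ modulo $k$. Since $\xi_t$ is
$\cF_{t+k-1}$-measurable, Lemma~\ref{sym-lem} shows that each part is a
martingale. Its differences are bounded by the numbers $\eps_t^2$, whose
squares sum to less than $j+1$.

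If $\phi_M>V_n^{3/4}$ for one of these $n$, then one of these martingales
exceeds $j^{3/4}/K$. The probability of this is at most
$$
K^{2K+2}\exp\Bigl(-\frac{j^{3/2}}{2K^2(j+1)}\Bigr).
$$
The bound is summable in $j$, so the Borel--Cantelli lemma applies. \qed

To exclude underestimation we need two facts about weighted sums.

\begin{lemma}\label{weight-lem}
Suppose $V_n\to\infty$.
\begin{enumerate}
\item[(a)] Fix $d\ge0$ and $k\ge1$. If the variables $\eta_t$ are
uniformly bounded and $\eta_t$ is $\cF_{t+d+k}$-measurable, then
$$
\sum_{t\le n}\eps_t^2\,[\eta_t-E(\eta_t|\cF_{t+d})]=o(V_n),\quad
\mbox{a.s.}
$$
\item[(b)] If real numbers $a_t$ satisfy
$\sum_{t\le n}a_t\ge c\sum_{t\le n}\eps_t^2$ for all large $n$, then
$\sum_{t\le n}\eps_t^2a_t\ge cV_n-O(1)$.
\end{enumerate}
\end{lemma}
{\em Proof.} (a) Along a residue class modulo $k$ the summands are
martingale differences. Divide the $t$-th by $V_t$. The resulting series
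converges a.s., because $\sum\eps_t^4/V_t^2\le2/V_1$. Now apply
Kronecker's lemma and add over the residue classes.

(b) The sums $B_n=\sum_{t\le n}(a_t-c\eps_t^2)$ are bounded below by some
$-C$. Since $\eps$ is nonincreasing, summation by parts gives
$$
\sum_{t\le n}\eps_t^2a_t-cV_n
=\eps_n^2B_n+\sum_{t<n}(\eps_t^2-\eps_{t+1}^2)B_t\ge-C\eps_1^2 .
$$
\qed

Now let $M\ge1$. A {\em loop triple of length $l\ge1$} is a triple
$(u,\gamma,\gamma')$ in $A^M\times A^l\times A^l$ such that $u\gamma$ and
$u\gamma'$ both end with $u$, and $u\gamma\sim_{M-1}u\gamma'$. The
definition makes no reference to $p$. It is symmetric in $\gamma$ and
$\gamma'$ and is preserved by renaming letters.

\begin{lemma}\label{loop-lem}
Let $X$ have order $M\ge1$. For every state $u$,
$$
\theta_L(u)\le\sup|p(\gamma|u)-p(\gamma'|u)|,
$$
where the supremum is over the loop triples $(u,\gamma,\gamma')$ of length
at most $3L+2$, and is $0$ if there are none. If $X$ is irreducible, then
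$\theta_L(u)>0$ for some $u$ and $L$.
\end{lemma}
{\em Proof.} Let $u=aw$, let $u'$ be a sibling, and let $b,b'$ be letters
such that $wb$ and $wb'$ are states. Suppose that the words $\alpha$,
$\beta$ and $\tau$, each of length at most $L$, lead from $wb$ to $u$,
from $wb'$ to $u$, and from $u$ to $u'$, respectively. Put
$$
\gamma=(b\alpha)\,\tau\,(b'\beta),\qquad
\gamma'=(b'\beta)\,\tau\,(b\alpha).
$$
Reading $b\alpha$ produces the same $M$-blocks whether we start from $u$
or from $u'$, and the last of them is $u$. The same is true of $b'\beta$.
In both $u\gamma$ and $u\gamma'$ the word $\tau$ is read from $u$. Thus
$(u,\gamma,\gamma')$ is a loop triple of length at most $3L+2$, and
$$
p(\gamma|u)-p(\gamma'|u)=D(b,b')\,p(\tau|u)\,p(\alpha|wb)\,p(\beta|wb').
$$
Taking suprema proves the inequality.

For the second claim, note that
\begin{equation}\label{minor-sum}
\sum_{b'}D(b,b')=p(b|u)-p(b|u').
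\end{equation}
Since $X$ has order $M$, some $D(b,b')$ is nonzero for some siblings
$u,u'$. Each of $b,b'$ then has positive probability after $u$ or after
$u'$, so $wb$ and $wb'$ are states. By irreducibility the three factors
$q_L$ in (\ref{theta-def}) are positive for large $L$. \qed

The next proposition is the main step. It provides finitely many pattern
comparisons that together respond to memory at every state.

\begin{prop}\label{square-prop}
For $M,L\ge1$ there is a finite list of pairs $z_i\sim_{M-1}z_i'$,
$1\le i\le I$, such that for every chain of order $M$ and every $t$,
$$
\sum_{i=1}^I E\bigl(\xi_t(z_i,z_i')\,\big|\,\cF_{t+M-1}\bigr)
\ge\theta_L(U_t)^2 .
$$
\end{prop}
{\em Proof.} Up to renaming, there are finitely many loop triples of
length at most $3L+2$. Choose one triple $(u,\gamma,\gamma')$ from each
class, and put the pair $(u\gamma\gamma,\,u\gamma\gamma')$ on the list.
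Writing $u\gamma=yu$, we see from (ii) that
$$
u\gamma\gamma=yu\gamma\sim_{M-1}yu\gamma'=u\gamma\gamma'.
$$
By (iii), as a triple runs through its class, these two words run once
through their patterns. Hence $\sum_i\xi_t(z_i,z_i')$ equals
$$
\sum_{(u,\gamma,\gamma')}\Bigl[\chi(X_t^{t+M+2l-1}=u\gamma\gamma)
-\chi(X_t^{t+M+2l-1}=u\gamma\gamma')\Bigr],
$$
where the sum is over all loop triples of length $l\le3L+2$. At most $2I$
of the indicators are nonzero, so conditional expectations may be taken
term by term.

Given $\cF_{t+M-1}$, only the triples with $u=U_t$ contribute. After
reading $\gamma$ the chain is again at $u$, so
$p(\gamma\gamma'|u)=p(\gamma|u)p(\gamma'|u)$. By the symmetry between
$\gamma$ and $\gamma'$, the conditional expectation is therefore
$$
\sum_{\gamma,\gamma'}p(\gamma|u)\bigl[p(\gamma|u)-p(\gamma'|u)\bigr]
=\frac12\sum_{\gamma,\gamma'}\bigl[p(\gamma|u)-p(\gamma'|u)\bigr]^2 .
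$$
Each nonzero square appears twice on the right, so the total is at least
$\theta_L(u)^2$ by Lemma~\ref{loop-lem}. \qed

For processes of no finite order we need a converse to
Lemma~\ref{sym-lem}. With words in place of patterns it is essentially
Freedman's theorem \cite{Freedman}; we include a proof of that step as
well.

\begin{lemma}\label{converse-lem}
If $X$ is stationary and ergodic and $\PP([z])=\PP([z'])$ whenever
$z\sim_m z'$, then $X$ is a chain of order at most $m$.
\end{lemma}
{\em Proof.} By ergodicity, for any words $v$ and $z$,
\begin{equation}\label{cesaro}
\frac1n\sum_{j<n}\ \sum_{y\in A^j}\PP(vyz)\to\PP(v)\PP(z),
\end{equation}
and the left side is at most $\PP(v)$.

Fix $z\sim_m z'$, a word $v\in\{z,z'\}$, and $j\ge0$. The words $\pi(v)y$,
with $\pi$ as in (iii) and $y\in A^j$, form a finite union of patterns,
and $\pi(v)$ determines $\pi$. As $\pi(v)y$ runs through one pattern,
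$\pi(v)y\pi(z)$ and $\pi(v)y\pi(z')$ each run once through a pattern. By
(ii) and the hypothesis, these two patterns have equal probability. Hence
$$
\sum_\pi\sum_{y\in A^j}
\bigl[\PP(\pi(v)y\pi(z))-\PP(\pi(v)y\pi(z'))\bigr]=0 .
$$
Average over $j$. Since $\sum_\pi\PP(\pi(v))\le1$, dominated convergence
and (\ref{cesaro}) give
$\sum_\pi\PP(\pi(v))[\PP(\pi(z))-\PP(\pi(z'))]=0$. Subtracting the case
$v=z'$ from the case $v=z$ leaves a sum of squares. Therefore
$\PP(z)=\PP(z')$ whenever $z\sim_m z'$.

Next let $w\in A^m$ and let $v$ be a word that ends with $w$. Let $\cR$ be
the set of first-return words, that is, the nonempty $\gamma$ such that
$w\gamma$ ends with $w$ and no shorter nonempty prefix of $\gamma$ has
this property. For $\gamma,\gamma'\in\cR$ and any word $y$ we have
$v\gamma yw\gamma'\sim_m v\gamma'yw\gamma$, so (\ref{cesaro}) gives
$$
\PP(v\gamma)\PP(w\gamma')=\PP(v\gamma')\PP(w\gamma).
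$$
Sum over all $\gamma'\in\cR$ and over the $\gamma\in\cR$ that begin with a
given letter $b$. By Poincar\'e recurrence the result is
$\PP(vb)\PP(w)=\PP(v)\PP(wb)$, which is the Markov property with memory
$m$. \qed

We can now assemble the proof of the first theorem.

\setcounter{theorem}{0}
\begin{theorem}
If $\sum\eps_t^4=\infty$, then $M_n^*$ is consistent for every chain in
$\cM(\eps)$. Moreover, $M_n^*\le M$ eventually a.s.\ for every chain of
order $M$, and $M_n^*\to\infty$ a.s.\ for every stationary ergodic process
that has no finite order.
\end{theorem}
{\em Proof.} Lemma~\ref{over-lem} gives $M_n^*\le M$, eventually a.s., for
every chain of order $M$. In particular it settles the case $M=0$.

Let $X\in\cM(\eps)$ have order $M\ge1$. For each $L$, apply
Lemma~\ref{weight-lem}(a), with $d=M-1$, to the variables
$\eta_t=\sum_{i\le I}\xi_t(z_i,z_i')$ of Proposition~\ref{square-prop}.
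Fix a sample path for which all these conclusions hold and for which
(\ref{class-def}) holds for some $L$. For this $L$, some $c>0$, and all
large $n$,
\begin{align*}
I\,\phi_{M-1}(X_1^n)&\ge\sum_{t\le n}\eps_t^2\eta_t-O(1)\\
&\ge\sum_{t\le n}\eps_t^2\,\theta_L(U_t)^2-o(V_n)
\;\ge\;cV_n-o(V_n).
\end{align*}
The first inequality follows from (\ref{W-sum}) once $\log V_n$ exceeds
the lengths of the $z_i$. The second follows from
Lemma~\ref{weight-lem}(a) and Proposition~\ref{square-prop}, and the third
from Lemma~\ref{weight-lem}(b). Thus eventually
$\phi_m\ge\phi_{M-1}>V_n^{3/4}$ for all $m<M$, that is, $M_n^*\ge M$.

Finally, let $X$ be stationary and ergodic with no finite order, and fix
$m$. By Lemma~\ref{converse-lem} there are $z\sim_m z'$ with
$\PP([z])>\PP([z'])$. By the ergodic theorem there is a $c>0$ such that
$\sum_{t\le n}\xi_t(z,z')\ge cn\ge c\sum_{t\le n}\eps_t^2$, eventually
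a.s. Lemma~\ref{weight-lem}(b) gives $\phi_m\ge cV_n-O(1)$, so $M_n^*>m$,
eventually a.s. \qed

\subsection{Chains that belong to $\cM(\eps)$.}\label{class-sec}
A {\em symmetry} of a chain is a permutation $g$ of $A$ that preserves the
set of states and satisfies $p(gb|gu)=p(b|u)$. If $\Gamma$ is a group of
symmetries, then the orbits $\Gamma U_t$ form a Markov chain.

A chain of order $M\ge1$ is a {\em $\rho$-elliptic walk}, $\rho>0$, on a
simple undirected graph if it starts at a fixed vertex, always moves along
an edge, and has $p(b|u)\ge\rho$ whenever $b$ is adjacent to the last
letter of the state $u$.

\begin{prop}\label{class-prop}
\mbox{}
\begin{enumerate}
\item[(a)] Let $X$ be irreducible, and suppose that $\{\Gamma U_t\}$ is
positive recurrent for some group $\Gamma$ of symmetries. Then
$X\in\cM(\eps)$ for every rate $\eps$.
\item[(b)] A $\rho$-elliptic walk of order $1$ has $\theta_1\ge\rho^4$,
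and one of order $M\ge2$ has
$$
\rho^{6M+1}\Delta(u)\le\theta_{2M}(u)\le\Delta(u).
$$
In particular, it belongs to $\cM(\eps)$ if, for some $c>0$, we have
$\Delta(u)\ge c\,\eps_{r+1}$ whenever the first letter of $u$ is at
distance $r$ from $X_1$.
\end{enumerate}
\end{prop}
{\em Proof.} (a) We may assume $M\ge1$. The function $\theta_L$ is
constant on orbits, and by Lemma~\ref{loop-lem} it is positive on some
orbit for some $L$. That orbit is visited with positive limiting
frequency, while $\sum_{t\le n}\eps_t^2\le n$.

(b) If $M=1$, let $u'$ be a neighbor of $u$ and take $b=u'$, $b'=u$. Then
$D(b,b')\ge\rho^2$, and the product of the factors $q_1$ is at least
$\rho^2$.

Let $M\ge2$, so that siblings end at the same vertex $v$. The upper bound
follows from $D(b,b)=0$ and the identity
$$
D(b,b')=[p(b|u)-p(b|u')]\,p(b'|u')-[p(b'|u)-p(b'|u')]\,p(b|u').
$$
Since $v$ has at most $1/\rho$ neighbors, (\ref{minor-sum}) shows that
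$|D(b,b')|\ge\rho\Delta(u)$ for some sibling $u'$ and some neighbors
$b,b'$ of $v$. From a state that ends at $v$ or at a neighbor of $v$, any
state $\tilde u$ that ends at $v$ can be reached in fewer than $2M$ steps:
move to $v$ if necessary, trace $\tilde u$ backward, and then trace it
forward. So each of the three factors $q_{2M}$ is at least $\rho^{2M}$.
The last claim holds because $X_t$ is within distance $t-1$ of $X_1$. \qed

The three families listed in the introduction correspond to (a) with
$\Gamma$ trivial, to (a) with finitely many orbits, and to (b).

\subsection{The fourth-power condition is necessary.}\label{lower-sec}
Here we identify $A$ with $\ZZ$. For $h\colon\ZZ\to[-1/8,1/8]$, let
$\PP_h$ be the law of the following nearest-neighbor walk with $X_1=0$. If
the walk has just reached the site $i$ from the left, it steps right with
probability $3/4+h(i)$. In all other cases it steps right with probability
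$3/4$. The walk $\PP_0$ has order $1$, and $\PP_h$ has order $2$ if
$h\ne0$. All these walks are $1/8$-elliptic.

Let $T_i$ be the total number of visits to $i$. Every step goes right with
conditional probability at least $5/8$. By comparison with the walk whose
steps are independent and go right with probability $5/8$, each visit to
$i$ is the last with conditional probability at least $1/4$. Thus
\begin{equation}\label{visits}
\PP_h(T_i>j)\le(3/4)^j\qquad\mbox{for all $h$, $i$ and $j$.}
\end{equation}

{\em Proof of Theorem~\ref{lower-thm}.} Put $\eps_0=\eps_1$. Let
$\sigma_i$, $i\in\ZZ$, be independent fair signs, and let
$h(i)=\sigma_i\eps_{|i|}/8$. Under $\PP_h$ we have $|X_{t+1}|\le t$, so
$\Delta(U_t)\ge\eps_t/8$. By Proposition~\ref{class-prop}(b), both $\PP_0$
and every such $\PP_h$ belong to $\cM(\eps)$. Let $\QQ$ be the average of
$\PP_h$ over the signs. We show that the divergence
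$$
d_n=\sum_{x_1^n}\QQ(x_1^n)\log\frac{\QQ(x_1^n)}{\PP_0(x_1^n)}
$$
is bounded in $n$.

Suppose that $X_t=i$ and that $i$ was visited $j$ times before time $t$,
and write $\delta=\eps_{|i|}$. The likelihood of $X_1^t$ is a product over
sites, with each factor depending on one sign only. Each earlier departure
from $i$ changes the posterior log-odds of $\sigma_i$ by at most
$$
\log\frac{1/4+\delta/8}{1/4-\delta/8}\le2\delta,
$$
and no other step changes them. The posterior mean of a sign is the
hyperbolic tangent of half its log-odds, so
$|E(\sigma_i|X_1^t)|\le j\delta$. The $\QQ$-conditional probability of a
step to the right therefore differs from $3/4$ by at most $j\delta^2/8$.
Since divergence is bounded by $\chi^2$-distance, the conditional
divergence of this step is at most
$$
\frac{(j\delta^2/8)^2}{(3/4)(1/4)}\le j^2\delta^4 .
$$
The chain rule, together with (\ref{visits}), now gives
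$$
d_n\le\sum_{i\in\ZZ}\eps_{|i|}^4\,E_{\QQ}(T_i^3)\df C<\infty .
$$

For any event $B\in\cF_n$, the log-sum inequality yields
$$
\QQ(B)\log\frac1{\PP_0(B)}\le C+\log2 .
$$
So if $\PP_0(M_n\ne1)\to0$, then $\QQ(M_n\ne1)\to0$. But if
$\PP_h(M_n=2)\to1$ for every choice of signs, then $\QQ(M_n=2)\to1$ by
dominated convergence. These conclusions are incompatible. \qed

\begin{remark}\rm
Theorems~\ref{pattern-thm} and \ref{lower-thm} concern the whole class
$\cM(\eps)$. They do not exclude consistent estimation within a smaller
family whose perturbations have known signs. The exponent $4$ comes from
not knowing the signs.
\end{remark}

\section{The normalized fluctuation method.}\label{rec-sec}
In this section $A=\{1,2,\ldots\}$. There are $2^{r-1}$ words with
$\|z\|=r$, each of length at most $r$, and $z\sim_m z'$ implies
$\|z\|=\|z'\|$. For a given sample only finitely many of the ratios in
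$\psi_m$ are nonzero, and $\psi_n(x_1^n)=0$. Thus $M_n^\#$ is well
defined.

\begin{lemma}\label{ratio-lem}
Let $X$ be any chain of order $M$, and let $z\sim_M z'$ with $\|z\|=r$.
Then
$$
\PP\Bigl(\sup_nR_n(z,z')>s\Bigr)\le r\sum_{j\ge1}\exp(-s^2r^2\sqrt j/2),
$$
and $R_n(z,z')\to0$ a.s.\ on the event that $N_n(z)+N_n(z')\to\infty$.
\end{lemma}
{\em Proof.} We may assume $z\ne z'$. Let $k\le r$ be their length, and
put $\zeta_t=\chi(X_t^{t+k-1}=z)-\chi(X_t^{t+k-1}=z')$. By
Lemma~\ref{sym-lem}, $\zeta_t$ is conditionally symmetric given
$\cF_{t-1}$. Since $\cosh\lambda\le e^{\lambda^2/2}$, the products of the
factors $\exp(\lambda\zeta_t-\lambda^2\zeta_t^2/2)$ along a residue class
$c$ modulo $k$ form a supermartingale.

Let $Y_{c,j}$ be the sum of the first $j$ nonzero terms $\zeta_t$ in this
class, or of all of them if there are fewer than $j$. Stopping at the
$j$-th nonzero term and using Fatou's lemma, we get
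$E\exp(\lambda Y_{c,j})\le\exp(\lambda^2j/2)$ for all real $\lambda$.
Hence, for either sign and all $y>0$,
\begin{equation}\label{Y-tail}
\PP(\pm Y_{c,j}>y)\le\exp(-y^2/(2j)).
\end{equation}

Write $J=N_n(z)+N_n(z')$. Then $N_n(z)-N_n(z')=\sum_cY_{c,j_c}$ for some
$j_c$ with $\sum_cj_c=J$. If $R_n>s$, then for some $c$ we have $j_c\ge1$
and
$$
Y_{c,j_c}>sr^2J^{3/4}/k\ge sr\,j_c^{3/4}.
$$
Summing (\ref{Y-tail}) over $c$ and $j$ gives the first claim. By
(\ref{Y-tail}) and Borel--Cantelli there is a.s.\ a finite $C$ such that
$|Y_{c,j}|\le Cj^{2/3}$ for all $c$ and $j$. Then $|R_n|\le kCJ^{-1/12}$,
which gives the second claim. \qed

By the lemma, the expected number of pairs $z\sim_M z'$ whose ratio ever
exceeds $s$ is at most
\begin{equation}\label{G-def}
G(s)\df\sum_{r\ge1}\sum_{j\ge1}r\,4^r\exp(-s^2r^2\sqrt j/2).
\end{equation}
This is finite for every $s>0$, since $2r^2\sqrt j\ge r^2+\sqrt j$, and it
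tends to $0$ as $s\to\infty$.

\bigskip

{\em Proof of Theorem~\ref{rec-thm}.} Let $X$ be irreducible and
recurrent, of order $M$. Since $G(s)<\infty$, a.s.\ only finitely many
pairs $z\sim_M z'$ ever have $R_n(z,z')>s$. For each of them the word $z$
occurs. By recurrence, a.s.\ every word that occurs once occurs infinitely
often. So each of these finitely many ratios tends to $0$, by
Lemma~\ref{ratio-lem}. Hence $\psi_M\le s$ and $M_n^\#\le M$, eventually
a.s.

If $M\ge1$, Lemma~\ref{loop-lem} provides a state $u$ and a loop triple
$(u,\gamma,\gamma')$, of length $l$ say, with $p(\gamma|u)>p(\gamma'|u)$.
We have $N_n(u)\to\infty$ a.s. By the strong Markov property, the
$l$-blocks that follow the $i$-th visit to $u$ are i.i.d.\ as $i$ runs
through a residue class modulo $l$. Therefore
$$
\frac{N_n(u\gamma)}{N_n(u)}\to p(\gamma|u),\qquad
\frac{N_n(u\gamma')}{N_n(u)}\to p(\gamma'|u),\qquad\mbox{a.s.}
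$$
It follows that $R_n(u\gamma,u\gamma')$ grows like a positive multiple of
$N_n(u)^{1/4}$. Thus $\psi_m\ge\psi_{M-1}\to\infty$ for all $m<M$, and
$M_n^\#\ge M$, eventually a.s. \qed

\section{Extensions and related work.}\label{ext-sec}
\subsection{Combining the two methods.}
Suppose $\sum\eps_t^4=\infty$, and consider $\max(M_n^*,M_n^\#)$. For
every chain of order $M$ we have $M_n^*\le M$ eventually a.s., and by
(\ref{G-def}) the probability that $M_n^\#$ ever exceeds $M$ is at most
$G(s)$. So the maximum is consistent for every irreducible recurrent
chain, and for every chain in $\cM(\eps)$ it converges to the order with
probability at least $1-G(s)$.

This error probability can be made as small as we wish. The next theorem
shows that it cannot be made zero, and also that the estimator of
Theorem~\ref{pattern-thm} has to depend on the rate.

\setcounter{theorem}{3}
\begin{theorem}\label{merge-thm}
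Let $M_n$ be consistent for the biased walk $\PP_0$ of
Section~\ref{lower-sec}. Then $M_n$ fails to be consistent
\begin{enumerate}
\item[(a)] for some irreducible recurrent chain of order $2$, and
\item[(b)] for some chain of order $2$ in $\cM(\eps)$, for some rate with
$\sum\eps_t^4=\infty$.
\end{enumerate}
\end{theorem}
{\em Proof.} Call a walk a {\em finite modification} of $\PP_0$ if it is
obtained by replacing the step probabilities at a finite set $F$ of sites
by positive values, which may depend on the previous step. Such a walk
visits $F$ only finitely often a.s., because at each visit the chance of
escaping to the right for good is bounded below. For each finite path $y$
from $0$, of length $t$, its law is proportional to $\PP_0$ on the event
$$
\{X_1^t=y,\ X_j\notin F\mbox{ for all }j\ge t\}.
$$
These countably many events cover almost all of its paths, so its law is
absolutely continuous with respect to $\PP_0$. Hence $M_n\to1$ a.s.\ under
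every finite modification.

(a) Let $\PP^{(1)}=\PP_h$, where $h(0)=1/8$ and $h=0$ elsewhere. Write
$p_i$ for the probability of a step to the right at the site $i\ge1$, and
put $n_0=0$. Given the finite modification $\PP^{(j)}$, choose
$n_j>n_{j-1}$ with $\PP^{(j)}(M_{n_j}=1)>1/2$. Form $\PP^{(j+1)}$ by
making $p_{n_j}>0$ so small that
$$
\prod_{i=1}^{n_j}\frac{1-p_i}{p_i}\ge1 .
$$
Neither this change nor the later ones affect the law of $X_1^{n_j}$. The
walk with all the changes made is irreducible, has order $2$, and gives
each event $\{M_{n_j}=1\}$ probability more than $1/2$. It returns to $0$
a.s.\ from the negative sites because of its drift. It returns a.s.\ from
the positive sites by the birth-and-death criterion, since
$\sum_k\prod_{i\le k}(1-p_i)/p_i=\infty$. So it is recurrent.

(b) We build $\eps$ in stages, starting from $\eps_0=\eps_1=1$, and take
$h(i)=\eps_{|i|}/8$. Suppose $\eps_0,\ldots,\eps_m$ have been chosen.
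Setting $h(i)=0$ for $|i|>m$ gives a finite modification, under which
$\{M_n=1\}$ has probability more than $1/2$ for some $n>m$. This
probability is a continuous function of the values $h(i)$, $|i|\le n$. It
therefore stays above $1/2$, whatever the later choices, if we put
$\eps_{m+1}=\cdots=\eps_{m'}=\delta$ with $\delta\in(0,\eps_m]$ small
enough and $m'\ge n+\delta^{-4}$. Each stage adds at least $1$ to
$\sum\eps_t^4$. The resulting $\PP_h$ has order $2$ and lies in
$\cM(\eps)$, yet $\PP_h(M_n=1)>1/2$ for infinitely many $n$. \qed

\subsection{The need for returns.}\label{return-sec}
One cannot replace $\theta_L$ by $\Delta$ in (\ref{class-def}). Consider
two walks from the origin of $\ZZ^2$ that step only north or east. The
first makes independent fair steps and has order $1$. The second makes a
fair first step and afterwards repeats its previous step with probability
$2/3$; it has order $2$. For both, $\Delta(U_t)\ge1/3$ eventually a.s.

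Rename the points of each diagonal $\{(i,j)\colon i,j\ge0,\ i+j=k\}$ by an
independent uniform permutation. After averaging over the renaming, both
walks become a sequence of independent uniform points on successive
diagonals. An estimator consistent for all renamed copies of both walks
would converge a.s.\ to both $1$ and $2$ under this one law.

\subsection{Earlier estimators and the sources of our methods.}
For a finite alphabet, Csisz\'ar and Shields \cite{CS} proved that the BIC
is consistent with no bound on the order. Van Handel \cite{vH} showed that
a penalty of order $\log\log n$ suffices when the order is cut off at a
multiple of $\log n$. Peres and Shields \cite{PS} introduced the entropy
and maximal fluctuation estimators, and D\c ebowski \cite{Debowski}
treated estimators based on universal codes. For countable alphabets the
closest results are those of Morvai and Weiss \cite{MW05,MW08}, whose
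estimators converge to the order, finite or infinite, of any stationary
ergodic process. Theorem~\ref{pattern-thm} contains that conclusion, by
Proposition~\ref{class-prop}(a).

All of these results concern positive recurrent chains, and for the
fluctuation estimators the restriction is not just a feature of the
proofs. By (\ref{visits}), under any $\PP_h$ no letter occurs more than
$O(\log n)$ times in $X_1^n$, a.s. The maximal fluctuation estimator of
\cite{PS} and the estimators of \cite{MW05,MW08} react only to blocks
whose counts exceed a fixed power of $n$, so on these walks they
eventually return $0$. Our gain is in the class of chains covered. We make
no claim of faster convergence on finite alphabets.

The form of $M_n^*$, a maximum over slowly growing block lengths that is
controlled by the Hoeffding--Azuma inequality, is taken from \cite{PS}.
The equal probability of words with the same initial block and transition
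counts is classical \cite{Whittle}. It underlies the theorems of Freedman
\cite{Freedman} and of Diaconis and Freedman \cite{DF} on mixtures of
Markov chains, and the exchange of loops in Lemma~\ref{loop-lem} is the
block switch of \cite{DF}. Besag and Mondal \cite{BM} and Pethel and Hahs
\cite{PH} use the same symmetry for exact tests of a given order on a
finite alphabet.

Patterns were used for compression over unknown alphabets by Orlitsky,
Santhanam and Zhang \cite{OSZ}. Adelman and Enriquez \cite{AE} pool
information from sites that are visited finitely often, in order to
recover the law of a walk in an i.i.d.\ random environment. Summing
unbiased estimates of squares over many thinly populated cells is familiar
from distribution testing, as are lower bounds by random signs; see
Paninski \cite{Paninski} and, for conditional independence, Canonne,
Diakonikolas, Kane and Stewart \cite{CDKS}. In those problems the samples
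are independent. Here the number of visits to a state depends on the very
transitions being tested, and the doubled loops of
Proposition~\ref{square-prop} are what allow us to estimate squares
without bias. The supermartingale in Lemma~\ref{ratio-lem} is the standard
one for conditionally symmetric variables \cite{dlP}, and the proof of
Theorem~\ref{merge-thm} is a staged construction of the kind used in
\cite{MW08}.

\end{document}
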